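# Classifying the Action Sets on which von Mises-Fisher Exploration Preserves Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Mises-Fisher exploration (vMF-exp) perturbs a state embedding on the unit hypersphere and plays the nearest action. One of its design goals is order preservation: an action more similar to the state should be played more often. This paper determines all action sets on which that goal is met, in every dimension and for each fixed concentration. The greedy action is always the most likely one if and only if the embeddings form an orbit of a finite reflection group. All actions are always ranked correctly if and only if the embeddings form a regular polygon, simplex or cross-polytope. Between these extremes, we list for every $t$ the sets whose $t$ best actions are always ranked correctly. Ranking the best seven correctly forces the whole ranking to be correct. Ranking the best six does not, and there are exactly two exceptions: the 600-cell and the root system $E_8$. The main step treats a tie between two actions as an inverse source problem.

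## 1. Introduction

Boltzmann exploration (B-exp) selects an action with a probability that increases with its similarity to the current state. Computing these probabilities is expensive when there are millions of actions. Bendada et al. (2025) therefore proposed vMF-exp, which adds von Mises-Fisher (vMF) noise to the state and makes a single nearest neighbor query.

They ask three things of an exploration method: scalability (**P1**), an unrestricted radius (**P2**) and order preservation (**P3**). For vMF-exp, the first two follow from the construction. They support the third by showing that vMF-exp and B-exp agree asymptotically after averaging over uniformly random embeddings.

A deployed system, however, keeps one catalog and serves many states. This raises the question: *on which action sets does vMF-exp actually preserve order?* Voronoi cells of unequal area are an evident obstacle. One might hope to remove it by spreading the embeddings evenly, or by reweighting each action by its cell area. We show that order preservation requires much more. Our contributions are the following:

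- We prove a rigidity result for a single pair of actions. Outside the planar case, if the two are equally likely on a small patch of the states where their similarities tie, then their Voronoi cells are mirror images.
- We deduce that the greedy action is always the most likely one exactly on orbits of finite reflection groups.
- We classify, for every $t$, the action sets whose $t$ best actions are always ranked correctly. The answer does not depend on the concentration, and it stops changing at $t=7$.
- We show that generic embeddings misrank every pair of actions at some states, and that reweighting cannot restore the order.

Section 2 states the problem and reviews earlier work. Section 3 treats one pair of actions, Section 4 gives the classification, and Section 5 draws consequences for learned embeddings. Section 6 concludes, and the appendices contain all proofs.

## 2. Preliminaries

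### 2.1 Problem Formulation

**Notation.** Let $d\ge2$ and $n\ge3$, and let $\mathcal X_n=\{X_1,\dots,X_n\}$ be distinct points of the unit hypersphere $\mathcal S^{d-1}\subset\mathbb R^d$. Write
$$E=\operatorname{span}\{X_i-X_j\},\qquad r=\dim E .$$
We have $r\ge2$, with equality exactly when the embeddings lie on a circle. The *cell* of action $i$ is the polyhedral cone
$$C_i=\{u\in\mathbb R^d:\ \langle u,X_i\rangle\ge\langle u,X_k\rangle\text{ for all }k\}.$$
It contains $X_i$ in its interior, and the largest linear subspace it contains is $E^\perp$.

Fix $\kappa>0$. Given a state $V\in\mathcal S^{d-1}$, vMF-exp draws $\tilde V\sim\mathrm{vMF}(V,\kappa)$ and plays the action whose cell contains $\tilde V$. Thus
$$P(i\mid V)=c_\kappa\int_{C_i\cap\mathcal S^{d-1}}e^{\kappa\langle V,u\rangle}\,du,$$
where $c_\kappa$ is a normalizing constant.

Let $H_{ij}=(X_i-X_j)^\perp$, and let $\sigma_{ij}$ be the reflection in $H_{ij}$, which exchanges $X_i$ and $X_j$. Actions $i$ and $j$ have *mirror cells* if $\sigma_{ij}C_i=C_j$. They are *adjacent* if $C_i\cap C_j=C_i\cap H_{ij}$ has dimension $d-1$. Every facet of $C_i$ arises in this way. The adjacency graph is the edge graph of the convex hull of $\mathcal X_n$, so it is connected.

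**Objective.** For $t\ge1$, we consider the following property.

- **Order preservation to depth $t$ ($\mathbf{P3}_t$).** For every state $V$, every action $i$ with fewer than $t$ actions strictly more similar to $V$, and every action $j$,
$$\langle V,X_i\rangle>\langle V,X_j\rangle\ \Longrightarrow\ P(i\mid V)>P(j\mid V).$$

Property $\mathbf{P3}_1$ says that greedy actions are more likely than all others. Property **P3** of Bendada et al. (2025) is $\mathbf{P3}_t$ for all $t$. We aim to find all action sets with each of these properties.

### 2.2 Limitations of Existing Results

**Averaged guarantees.** Proposition 4.1 of Bendada et al. (2025) fixes one embedding and averages its probability over the positions of all the others. It therefore does not describe any single catalog, and the authors note that cell areas affect the order. In fixed dimension, the areas of random cells do not concentrate (Devroye et al., 2017). This gives no information about designed action sets, whose cells may all be congruent.

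**Sufficient conditions from symmetry.** In discrete choice, order preservation is called the rank-order property. It holds for i.i.d. or exchangeable utility noise (Manski, 1975; Goeree et al., 2005), which here corresponds to a regular simplex. Monotonicity under general reflection groups goes back to Eaton and Perlman (1977), and our sufficiency proof uses that idea.

Finite sets preserved by the bisector of every pair of their points are known to be regular polygons, simplices and cross-polytopes (Maxwell, 1997). The planar case was Problem 1 of the 1999 International Mathematical Olympiad. These results take symmetry as a hypothesis. Our task is to derive it from the choice probabilities.

**Analytic tools.** Heilman et al. (2016) used analytic continuation along a shared facet to show that shifted flat partitions are not optimal for Gaussian noise stability. In inverse problems, Ikehata (1999) and Blåsten (2018) showed that one exterior measurement determines a convex polygonal or polyhedral source, because corners and edges radiate. Elschner and Hu (2018) treated curved edges of scatterers. We borrow both ideas. Our sources have curved faces, an unbounded density and arbitrary dimension, so we prove the uniqueness statement we need directly.

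## 3. From Tied Similarities to Mirror Cells

### 3.1 Mirror Cells Preserve Order

The easy direction is the classical reflection argument.

**Proposition 3.1.** *If $i$ and $j$ have mirror cells, then for every state $V$, the difference $P(i\mid V)-P(j\mid V)$ has the same sign (positive, zero or negative) as $\langle V,X_i-X_j\rangle$.*

### 3.2 Order Forces Mirror Cells

If two actions are ranked correctly on both sides of $H_{ij}$, then by continuity they are equally likely on $H_{ij}$. This equality alone already implies that one cell is the reflection of the other.

**Proposition 3.2.** *Let $i\ne j$, and let $U$ be a nonempty relatively open subset of $\mathcal S^{d-1}\cap H_{ij}$.*

*(a) Suppose that $r\ge3$ and that $P(i\mid V)=\lambda P(j\mid V)$ on $U$ for a constant $\lambda>0$. Then $i$ and $j$ have mirror cells, and $\lambda=1$.*

*(b) Suppose that $r=2$, that $P(i\mid V)=P(j\mid V)$ on $U$, and that the two cells are adjacent or congruent. Then $i$ and $j$ have mirror cells.*

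If the equality held for all $\kappa$, part (a) would follow from the injectivity of the Laplace transform. With one value of $\kappa$, we know that transform only on a sphere, and this does not determine a general function.

The proof uses the shape of the cells instead. We project both cells onto $H_{ij}$ and regard them as sources for the operator $\kappa^2-\Delta$. The tie says that they generate the same exterior field. An edge of one source lying outside the other would be visible in that field. Each cone therefore contains the edges of the other, and convexity completes the argument.

## 4. Theoretical Classification of Order-Preserving Action Sets

### 4.1 Setting

We use the following facts from Chapters 1 and 2 of Humphreys (1990). Let $W$ be a finite group of orthogonal maps generated by reflections. Its *roots* are the unit normals of these reflections. Choose positive roots, and the corresponding *simple* roots.

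- The simple roots are linearly independent, and every positive root is a nonnegative combination of them.
- The reflection $s_\alpha$ in a simple root $\alpha$ permutes the positive roots other than $\alpha$.
- The *chamber* is $\{V:\langle V,\alpha\rangle>0\text{ for all simple }\alpha\}$. No reflection of $W$ fixes one of its points, and every orbit meets its closure exactly once.
- The *Coxeter graph* has the simple roots as nodes. It joins $\alpha$ and $\beta$ by an edge labeled $m\ge3$ when $\langle\alpha,\beta\rangle=-\cos(\pi/m)$. Nodes that are not joined are orthogonal.

Given an orbit, let $x_1$ be its point in the closed chamber. A node $\alpha$ is *ringed* if $\langle x_1,\alpha\rangle>0$. The *level* of a point $y$ of the orbit is the number of positive roots $\beta$ with $\langle y,\beta\rangle<0$. When $\mathcal X_n$ is an orbit of $W$, define
$$\tau(W,\mathcal X_n)=\text{the smallest level containing at least two points},$$
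with $\tau=\infty$ if there is no such level.

### 4.2 Results

Below, a polytope stands for its vertex set, in any position and at any scale that place the vertices on $\mathcal S^{d-1}$. Its dimension $r$ may be smaller than $d$. The symbols $p_{qs}$ are Coxeter's (1973) names for polytopes with symmetry $E_6$, $E_7$ or $E_8$.

**Theorem 4.1.** *Fix any $\kappa>0$ and $t\ge1$. Then vMF-exp satisfies $\mathbf{P3}_t$ on $\mathcal X_n$ if and only if $\mathcal X_n$ appears in row $\min(t,7)$, or in a later row, of the following table.*

| Row | Action sets, with $(r,n)$ |
|---|---|
| 1 | Orbits of finite reflection groups |
| 2 | Such orbits with exactly one ringed node |
| 3 | Hypercubes ($r\ge3$), demicubes ($r\ge5$), dodecahedron $(3,20)$, 120-cell $(4,600)$, $1_{22}$ $(6,72)$, $1_{32}$ $(7,576)$, $1_{42}$ $(8,17280)$ |
| 4 | 24-cell $(4,24)$, $2_{21}$ $(6,27)$, $2_{31}$ $(7,126)$, $2_{41}$ $(8,2160)$ |
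| 5 | Icosahedron $(3,12)$, $3_{21}$ $(7,56)$ |
| 6 | 600-cell $(4,120)$, the $E_8$ root system $4_{21}$ $(8,240)$ |
| 7 | Regular polygons, regular simplices, regular cross-polytopes |

The last two rows immediately give the following.

**Corollary 4.2.** *Property $\mathbf{P3}_7$ is equivalent to $\mathbf{P3}$. The only action sets satisfying $\mathbf{P3}_6$ but not $\mathbf{P3}$ are the 600-cell and the $E_8$ root system. If $\mathbf{P3}$ holds and the embeddings do not lie on a circle, then $n\le2d$.*

Theorem 4.1 rests on two propositions. The first turns the mirror cells of Section 3 into symmetries of the whole action set.

**Proposition 4.3.** *Suppose that $\mathbf{P3}_1$ holds. Let $W^\star$ be the group generated by those $\sigma_{ij}$ that preserve $\mathcal X_n$. Then $W^\star$ is finite, $\mathcal X_n$ is an orbit of $W^\star$, and $\sigma_{ij}\in W^\star$ whenever $i$ and $j$ have mirror cells.*

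The second expresses the depth to which order is preserved in terms of levels, which can be read off the Coxeter graph.

**Proposition 4.4.** *Property $\mathbf{P3}_t$ holds if and only if $\mathcal X_n$ is an orbit of some finite reflection group $W$ with $\tau(W,\mathcal X_n)\ge t$.*

### 4.3 Discussion

**Structured action sets.** Several large combinatorial action sets preserve order at the top. After normalization, the permutations of a fixed vector satisfy $\mathbf{P3}_1$, and the indicator vectors of all subsets of a given size satisfy $\mathbf{P3}_2$. The set of all sign vectors satisfies $\mathbf{P3}_3$, and fails $\mathbf{P3}_4$ in every dimension $d\ge3$.

**The role of the vMF density.** Rotational symmetry of the noise does not by itself imply the theorem. Replace the vMF density by one proportional to $1+c\langle V,u\rangle$, with $0<c<1$. On the hypercube, the cells are orthants, and $P(i\mid V)$ becomes an increasing affine function of $\langle V,X_i\rangle$. Property **P3** then holds with $2^d$ actions.

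**Limitations and future work.** Our results decide whether inversions occur, but do not bound their size, which can be small for very symmetric sets. A quantitative form of Proposition 3.2 remains open. We assume exact retrieval of one neighbor. We also let states range over the hypersphere, or over an open part of it in Proposition 3.2. Restricting them to the finite set $\mathcal X_n$ gives a different problem.

## 5. vMF-exp with Learned Embeddings

Learned embeddings are not expected to have exact symmetries. For generic embeddings, no pair of actions is always ranked correctly.

**Proposition 5.1.** *Let $d\ge3$ and $n\ge4$, and let $(X_1,\dots,X_n)$ have any joint density on $(\mathcal S^{d-1})^n$. Almost surely, the following holds for all $i\ne j$. Every neighborhood of every state in $H_{ij}$ contains a nonempty open set of states at which the less similar of $i$ and $j$ is strictly more likely.*

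A natural correction is to accept the retrieved action with a probability inversely proportional to its cell area, and to resample otherwise. No correction of this form makes even $\mathbf{P3}_1$ hold on a set where it failed.

**Proposition 5.2.** *Let $r\ge3$ and $\omega_1,\dots,\omega_n>0$. If the policy $Q(i\mid V)\propto\omega_iP(i\mid V)$ satisfies $\mathbf{P3}_1$, then all the weights are equal, so that $Q=P$.*

These statements are compatible with the averaged limit theorem of Bendada et al. (2025). They show that an application needing exact order preservation on an arbitrary catalog must use another sampler. One option is the exact softmax sampler of Mussmann et al. (2017), which retrieves about $\sqrt n$ neighbors.

## 6. Conclusion

We determined, for every depth, the action sets on which vMF-exp preserves order. A correct first rank forces the embeddings to be an orbit of a reflection group. Seven correct ranks force a regular polygon, simplex or cross-polytope, and then every rank is correct. Both conclusions follow from the behavior of the policy near ties, at a single concentration.

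# Appendix

Appendix A proves the results on pairs of actions. Appendices B, C and D prove the classification, and Appendix E proves the statements of Section 5.

## A. Ties and Mirror Cells (Proofs of Propositions 3.1 and 3.2)

Write $\sigma=\sigma_{ij}$, $H=H_{ij}$ and $w=(X_i-X_j)/\|X_i-X_j\|$.

### A.1 Proof of Proposition 3.1

Since $C_j=\sigma C_i$,
$$P(i\mid V)-P(j\mid V)=c_\kappa\int_{C_i\cap\mathcal S^{d-1}}\left(e^{\kappa\langle V,u\rangle}-e^{\kappa\langle V,\sigma u\rangle}\right)du .$$
We have $\langle V,u-\sigma u\rangle=2\langle u,w\rangle\langle V,w\rangle$, and $\langle u,w\rangle>0$ in the interior of $C_i$. The integrand therefore has the sign of $\langle V,w\rangle$ there. ∎

### A.2 Proof of Proposition 3.2 when $r=2$

Since $E^\perp$ is a proper subspace of $H$, some $V\in U$ has a nonzero projection onto the plane $E$. This projection spans $H\cap E$. Measure angles in $E$ from it, so that $\sigma$ acts as $\theta\mapsto-\theta$.

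Conditionally on the component of $\tilde V$ in $E^\perp$, the angle of its component in $E$ has density proportional to $e^{a\cos\theta}$, with $a>0$ almost surely. The unconditional density $q$ of this angle is thus positive, even, and strictly decreasing on $[0,\pi]$.

The cones $C_i$ and $\sigma C_j$ lie on the same side of $H$. They correspond to two subintervals of $[0,\pi]$ with equal $q$-mass. If the cells are adjacent, both intervals contain $0$ or both contain $\pi$. They are then nested, and hence equal. If the cells are congruent, the intervals have the same length, and strict monotonicity of $q$ makes them equal. ∎

### A.3 Intermediary Lemmas for $r\ge3$

Assume the hypotheses of part (a). Choose coordinates with $w=e_d$, and identify $H$ with $\mathbb R^N$, where $N=d-1\ge2$. Put $K=C_i$ and $K'=\sigma C_j$. Both cones lie in $\{u_d\ge0\}$, and both have $E^\perp$ as their largest linear subspace. The two actions have equal similarities on $H$, so
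$$K\cap H=K'\cap H=:F .$$

Let $B$ be the open unit ball of $\mathbb R^N$. Parametrize the open upper hemisphere by $u(x)=(x,\sqrt{1-\|x\|^2})$ for $x\in B$. The surface element is $\rho(x)\,dx$, with $\rho(x)=(1-\|x\|^2)^{-1/2}$. Define
$$D=\{x\in B:u(x)\in K\},\qquad D'=\{x\in B:u(x)\in K'\},\qquad g=\rho\,(\mathbf 1_D-\lambda\mathbf 1_{D'}).$$
We extend $g$ by zero outside $B$. It is integrable. The hypothesis says that
$$\int g(x)\,e^{\kappa\langle V,x\rangle}\,dx=0\tag{1}$$
for $V\in U$. The left side is real analytic on the connected manifold $\mathcal S^{N-1}$, so (1) holds for every $V\in\mathcal S^{N-1}$.

Let $L=\kappa^2-\Delta$ on $\mathbb R^N$, and let $\phi$ be the convolution of $g$ with the decaying fundamental solution of $L$. Then $L\phi=g$ in the sense of distributions, and $\phi\to0$ at infinity. We use two standard facts of elliptic regularity. A distribution $f$ is real analytic on any open set where $Lf=0$, and it is $C^1$ on any open set where $Lf$ is locally bounded. In particular, $\phi$ is $C^1$ on $B$.

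**Lemma A.1.** *$\phi(x)=0$ for $\|x\|>1$.*

*Proof.* Let $Y$ be a spherical harmonic of degree $l$ on $\mathcal S^{N-1}$, and set
$$h(x)=\int_{\mathcal S^{N-1}}e^{\kappa\langle V,x\rangle}\,Y(V)\,dV .$$
Then $Lh=0$, and $\int gh=0$ by (1). For unit vectors $\eta$, the Funk–Hecke formula gives $h(R\eta)=b(R)Y(\eta)$, where
$$b(R)=(2\pi)^{N/2}(\kappa R)^{1-N/2}I_{l+N/2-1}(\kappa R)$$
and $I_\nu$ is the modified Bessel function of the first kind. The function $b$ is positive for $R>0$ and tends to infinity.

For $R>1$, put $a(R)=\int\phi(R\eta)Y(\eta)\,d\eta$. Since $\phi$ is smooth near the sphere of radius $R$, Green's identity gives
$$0=\int gh=\int_{\|x\|=R}(\phi\,\partial_Rh-h\,\partial_R\phi)=R^{N-1}(ab'-a'b).$$
Thus $a/b$ is constant on $(1,\infty)$. It tends to zero, so $a=0$. The spherical harmonics are complete, which proves the lemma. ∎

**Lemma A.2.** *$\phi=0$ on $B\setminus(D\cup D')$.*

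*Proof.* Take $x_0\in B\setminus(D\cup D')$ and $u_0=u(x_0)$. We first find $v\in H\setminus F$ such that
$$u_0+sv\notin K\cup K'\quad\text{for all }s\ge0.\tag{2}$$

Suppose that $F\ne E^\perp$, and choose $v$ with $-v\in F\setminus E^\perp$. Then $v\notin F$, since otherwise $K$ would contain the line $\mathbb Rv$. If $u_0+sv$ belonged to one of the two cones, adding $-sv\in F$ would put $u_0$ in that cone. This proves (2).

Suppose instead that $F=E^\perp$. Choose linear forms $p$ and $p'$ that are negative at $u_0$ and nonnegative on $K$ and $K'$, respectively. The space $H\cap E$ has dimension $r-1\ge2$, so it contains a nonzero $v$ with $p(v)=0$. After a change of sign, $p'(v)\le0$. This vector lies outside $F$ and satisfies (2).

Normalizing the ray in (2) and adding its limit $v/\|v\|$ gives a path from $u_0$ to the equator that avoids $K\cup K'$. Let $Z$ be the projection onto $H$ of $(K\cup K')\cap\mathcal S^{d-1}$. It is a compact subset of $\overline B$, outside which $g=0$.

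Projection is injective on the closed upper hemisphere. The projected path therefore joins $x_0$ to $\partial B$ in the open set $\mathbb R^N\setminus Z$, and it can be continued radially outside $\overline B$. The function $\phi$ is analytic on $\mathbb R^N\setminus Z$. By Lemma A.1, it vanishes on the component containing $x_0$. ∎

A *ridge* of a cone is a face of dimension $d-2$. The next lemma is the principle that edges radiate, in the form we need. Continuing a solution across one analytic face is a familiar device in corner scattering.

**Lemma A.3.** *Every ridge of $K$ lies in $K'$, and every ridge of $K'$ lies in $K$.*

*Proof.* Replacing $\phi$ by $-\phi/\lambda$ exchanges the roles of the cones, so it suffices to prove the first claim. Suppose it fails. Since $K'$ is a closed cone, some unit vector $u_0\notin K'$ lies in the relative interior of a ridge of $K$. As $K\cap H\subset K'$, we have $u_0=u(x_0)$ for some $x_0\in B$.

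Near $u_0$, the cone $K$ is defined by two inequalities $\langle a_1,u\rangle\ge0$ and $\langle a_2,u\rangle\ge0$. The vectors $a_1,a_2$ are linearly independent and orthogonal to $u_0$. The differential of $u(\cdot)$ at $x_0$ maps onto $u_0^\perp$, so the analytic functions $f_m(x)=\langle a_m,u(x)\rangle$, $m=1,2$, have independent gradients at $x_0$.

Complete them to analytic coordinates $(f_1,\dots,f_N)$ centered at $x_0$. Let $\Omega\subset B$ be a small open coordinate cube around $x_0$, disjoint from $D'$. On $\Omega$,
$$L\phi=\rho\,\mathbf 1_{\{f_1\ge0,\ f_2\ge0\}} .$$
By Lemma A.2, $\phi$ vanishes on $\Omega$ wherever $f_1<0$ or $f_2<0$. Since $\phi$ is $C^1$, it follows that $\nabla\phi=0$ on $\{f_2=0\}$.

The operator $L$ is elliptic, so the analytic hypersurface $\{f_1=0\}$ is noncharacteristic. After shrinking $\Omega$, the Cauchy–Kovalevskaya theorem gives an analytic function $\psi$ on $\Omega$ with
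$$L\psi=\rho,\qquad \psi=0\ \text{ and }\ \nabla\psi=0\ \text{ on }\{f_1=0\}.$$
Because these Cauchy data vanish, $\psi_+=\psi\mathbf 1_{\{f_1>0\}}$ satisfies $L\psi_+=\rho\mathbf 1_{\{f_1>0\}}$ in the sense of distributions.

Hence $L(\phi-\psi_+)=0$ on the connected half-cube $\Omega\cap\{f_2>0\}$. The difference is analytic there and vanishes where $f_1<0$, so it vanishes on the whole half-cube. Thus $\phi=\psi$ on $\{f_1>0,f_2>0\}$. By continuity, $\nabla\psi=0$ on $\{f_1\ge0,f_2=0\}$.

The field $\nabla\psi$ now vanishes both on $\{f_1=0\}$ and along the positive $f_1$-axis. All its first derivatives at $x_0$ are therefore zero, so $\Delta\psi(x_0)=0$. Also $\psi(x_0)=0$. This gives $\rho(x_0)=L\psi(x_0)=0$, which is false. ∎

### A.4 Proof of Proposition 3.2 when $r\ge3$

We have $K=E^\perp+(K\cap E)$. The cone $K\cap E$ is pointed, so it is generated by its extreme rays. Hence $K$ is generated by its faces of dimension $d-r+1$. Since $r\ge3$, each such face lies in a ridge.

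Lemma A.3 and the convexity of $K'$ give $K\subset K'$. Likewise $K'\subset K$, so the two cells are mirror images. Then $P(i\mid V)=P(j\mid V)>0$ on $U$, and $\lambda=1$. ∎

## B. From Mirror Cells to Reflection Groups (Proof of Proposition 4.3)

### B.1 Intermediary Lemma

We propagate a symmetry from one cell to its neighbors. Manecke and Sanyal (2020, Lemma 2.2) use the same propagation to recover an inscribed polytope from one vertex and its normal fan.

**Lemma B.1.** *Let $T$ be an orthogonal map with $TX_i=X_j$ and $TC_i=C_j$.*

*(a) For each $k$ adjacent to $i$, there is an $l$ adjacent to $j$ with $T\sigma_{ik}=\sigma_{jl}T$. In particular, $TX_k=X_l$.*

*(b) If all adjacent actions have mirror cells, then $T\mathcal X_n=\mathcal X_n$.*

*Proof.* (a) The map $T$ sends the facet $C_i\cap H_{ik}$ to a facet $C_j\cap H_{jl}$ of $C_j$. Thus $TH_{ik}=H_{jl}$, which gives the identity. Applying it to $X_i$ gives $TX_k=X_l$.

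(b) With $k$ and $l$ as in (a), we also have $TC_k=T\sigma_{ik}C_i=\sigma_{jl}C_j=C_l$. The hypothesis on $T$ thus passes from $i$ to each of its neighbors. Since the adjacency graph is connected, $T$ maps every embedding into $\mathcal X_n$. ∎

### B.2 Proof of Proposition 4.3

Let $i$ and $j$ be adjacent, and let $V$ be a unit vector in $C_i\cap C_j$. For small $\varepsilon>0$, action $i$ is the unique greedy action at the normalization of $V+\varepsilon X_i$. Property $\mathbf{P3}_1$ and continuity give $P(i\mid V)\ge P(j\mid V)$. Exchanging $i$ and $j$ gives equality.

These vectors $V$ include a nonempty relatively open subset of $\mathcal S^{d-1}\cap H_{ij}$. By Proposition 3.2, all adjacent actions have mirror cells.

Lemma B.1(b), with $T=\sigma_{ij}$, now shows that $\sigma_{ij}\in W^\star$ for every pair with mirror cells, whether adjacent or not. By connectivity, $W^\star$ is transitive on $\mathcal X_n$. Finally, $W^\star$ fixes $E^\perp$ pointwise, and $\mathcal X_n\cup E^\perp$ spans $\mathbb R^d$. Each element is therefore determined by the permutation it induces on $\mathcal X_n$, so $W^\star$ is finite. ∎

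## C. Depth and Levels (Proof of Proposition 4.4)

Here we identify actions with their embeddings.

### C.1 Ascending Paths

Let $\mathcal X_n$ be an orbit of a finite reflection group $W$. A simple reflection $s_\alpha$ permutes the positive roots other than $\alpha$. It therefore raises the level of $y$ by one if $\langle y,\alpha\rangle>0$, and lowers it by one if $\langle y,\alpha\rangle<0$.

Every $y\ne x_1$ has a negative inner product with some simple root. So $y$ has an *ascending path* to $x_1$, which visits one point of each lower level. Each step is a simple reflection that adds a positive multiple of a simple root.

If $V$ is in the closed chamber, similarity to $V$ never decreases along this path. If $V$ is in the open chamber, it strictly increases. Consecutive points have mirror cells, because the reflection exchanging them preserves $\mathcal X_n$. By Proposition 3.1, the probability strictly increases at the steps where the similarity does, and is unchanged at the others.

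For $s\le\min(\tau,n)$, we write $x_s$ for the unique point of level $s-1$.

### C.2 Sufficiency

Let $t\le\tau$. We may assume $t\le n$, since $\mathbf{P3}_n$ is **P3**. By invariance under $W$, we may take $V$ in the closed chamber. Suppose that $\langle V,y\rangle>\langle V,z\rangle$ and that fewer than $t$ actions are strictly more similar than $y$.

If $y\notin\{x_1,\dots,x_t\}$, its ascending path passes through $x_t$. Then $\langle V,y\rangle=\langle V,x_t\rangle$, since otherwise all of $x_1,\dots,x_t$ would be strictly more similar than $y$. Hence $P(y\mid V)=P(x_t\mid V)$, and we may replace $y$ by $x_t$.

We can thus assume $y=x_s$ with $s\le t$. The point $z$ is strictly less similar, so it is not among $x_1,\dots,x_s$. Its ascending path passes through $x_s$, with at least one strict step on the way. Therefore $P(y\mid V)>P(z\mid V)$. ∎

### C.3 Necessity

Assume $\mathbf{P3}_t$. Take $W=W^\star$ from Proposition 4.3, and suppose that $\tau=\tau(W^\star,\mathcal X_n)<t$.

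Let $A$ be the set of simple roots $\alpha$ with $c_\alpha:=2\langle x_\tau,\alpha\rangle>0$. The points of level $\tau$ are exactly the points $x_\tau-c_\alpha\alpha$ for $\alpha\in A$. So $A$ contains two distinct roots $\alpha$ and $\beta$. Put
$$y=x_\tau-c_\alpha\alpha,\qquad z=x_\tau-c_\beta\beta .$$
The simple roots are linearly independent, so their inner products with a vector can be prescribed freely. Hence there is a unit vector $V_0$ in the open chamber with
$$c_\alpha\langle V_0,\alpha\rangle=c_\beta\langle V_0,\beta\rangle<c_\gamma\langle V_0,\gamma\rangle\qquad\text{for all }\gamma\in A\setminus\{\alpha,\beta\}.$$

At $V_0$, the actions $y$ and $z$ tie, and $x_1,\dots,x_\tau$ are strictly ahead of them. The other points of level $\tau$ are strictly behind them. So are all points of higher level, by their ascending paths.

Consequently, at every state near $V_0$, the more similar of $y$ and $z$ has exactly $\tau<t$ actions ahead of it. Property $\mathbf{P3}_t$ applies on both sides of $H_{yz}$. By continuity, $P(y\mid V)=P(z\mid V)$ for all states $V\in H_{yz}$ near $V_0$.

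All cells are congruent, so Proposition 3.2 applies for every $r$ and shows that $y$ and $z$ have mirror cells. Proposition 4.3 gives $\sigma_{yz}\in W^\star$. This reflection fixes $V_0$, a point of the open chamber, which is impossible. ∎

## D. Computing the Depth (Proof of Theorem 4.1)

By Proposition 4.4, it remains to compute $\tau$ for every orbit of every finite reflection group.

### D.1 The Graphs

We use the classification of finite reflection groups (Humphreys, 1990, Chapter 2). Their connected Coxeter graphs are the following.

- **Paths**, with edge labels $(3,\dots,3)$ for $A_r$, $(4,3,\dots,3)$ for $B_r$, $(3,4,3)$ for $F_4$, $(5,3)$ for $H_3$, $(5,3,3)$ for $H_4$, and $(m)$ for $I_2(m)$.
- **Trees with one branch node**, three arms, and all labels equal to 3. The arms have $(1,1,r-3)$ nodes for $D_r$, $(1,2,2)$ for $E_6$, $(1,2,3)$ for $E_7$, and $(1,2,4)$ for $E_8$.

The orbit attached to a ringed graph is identified by Wythoff's construction (Coxeter, 1973, Chapter 11). In particular, $p_{qs}$ is obtained by ringing the end of the arm with $p$ nodes, in the tree whose arms have $p$, $q$ and $s$ nodes.

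### D.2 The Computation

Call the numbers $\langle y,\alpha\rangle$, for simple $\alpha$, the *coordinates* of $y$. Reflecting in a node with coordinate $a$ changes that coordinate to $-a$. It also adds $2a\cos(\pi/m)$ to each neighbor joined to it by an edge labeled $m$. This rule is known as the numbers game (Björner and Brenti, 2005, Section 4.3).

If $x_s$ is alone at its level, the next level has one point for each positive coordinate of $x_s$. So $\tau$ is the first $s$ for which $x_s$ has at least two positive coordinates, and $\tau=\infty$ if this never happens.

In particular, $\tau\ge1$ always, and $\tau\ge2$ exactly when one node is ringed. This gives rows 1 and 2.

Suppose now that $v_1$ is the only ringed node. The other components of the graph act trivially on the orbit, so we may assume the graph is connected. Rescale so that the coordinate of $x_1$ at $v_1$ is 1. Walk from $v_1$ for as long as the current node has exactly one unvisited neighbor and the edge to it is labeled 3. Let $v_1,\dots,v_k$ be the nodes visited.

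By induction, for $2\le s\le k$, the point $x_s$ has coordinate $-1$ at $v_{s-1}$, coordinate 1 at $v_s$, and 0 elsewhere. Then $x_{k+1}$ has coordinate $-1$ at $v_k$, coordinate $2\cos(\pi/m)$ at each unvisited neighbor of $v_k$ with edge label $m$, and 0 elsewhere. There are three cases.

**Case 1: $v_k$ has no unvisited neighbor.** The graph is $A_k$, the orbit is a regular simplex, and $\tau=\infty$.

**Case 2: $v_k$ has at least two unvisited neighbors.** Then $\tau=k+1$, which equals 2 when $k=1$. If $k\ge2$, then $v_k$ is a branch node and $v_1$ ends an arm with $p=k-1$ nodes, so $\tau=p+2$.

- For $D_r$, an arm with $r-3$ nodes gives the cross-polytope, which reappears in Case 3 with $\tau=\infty$. A one-node arm with $r\ge5$ gives the demicube, with $\tau=3$.
- For $E_6$, $E_7$ and $E_8$, we obtain $\tau=3$ for $1_{22},1_{32},1_{42}$, then $\tau=4$ for $2_{21},2_{31},2_{41}$, then $\tau=5$ for $3_{21}$, and $\tau=6$ for $4_{21}$.

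**Case 3: $v_k$ has one unvisited neighbor $v'$, with label $m\ge4$.** Put $c=2\cos(\pi/m)\ge\sqrt2$. The point $x_{k+2}$ has coordinate $-c$ at $v'$ and $c^2-1>0$ at $v_k$. It has a positive coordinate at any other neighbor of $v'$, and 0 elsewhere.

If $v'$ has another neighbor, then $\tau=k+2$. For $k=1$, this gives the hypercubes with $r\ge3$, the dodecahedron and the 120-cell, all with $\tau=3$. The only other possibility is $F_4$ with $k=2$, which gives the 24-cell, with $\tau=4$.

Otherwise, the graph is the path $v_1,\dots,v_k,v'$, and one of the following holds.

- *$k=1$.* The orbit is a regular $m$-gon. There are two nodes, and every point other than $x_1$ has a negative coordinate. Hence $\tau=\infty$.
- *$k\ge2$ and $m=4$.* The orbit is the cross-polytope. With the standard simple roots of $B_r$, its successive levels are the single points $e_1,\dots,e_r,-e_r,\dots,-e_1$. Hence $\tau=\infty$.
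- *$k\ge2$ and $m=5$.* The point $x_{k+3}$ has coordinate $c^2-1>0$ at $v_{k-1}$ and $c(c^2-2)>0$ at $v'$. Hence $\tau=k+3$. For $k=2$, this is the icosahedron, with $\tau=5$. For $k=3$, it is the 600-cell, with $\tau=6$.

### D.3 Completing the Proof

Every orbit with $\tau\ge t$ thus appears in row $\min(t,7)$ or later. Conversely, every set in a row $s\le6$ was obtained with $\tau\ge s$, and every set in row 7 was obtained with $\tau=\infty$.

It remains to check that position plays no role. Let one of the listed polytopes have its vertices on $\mathcal S^{d-1}$. Its center is the point of its affine hull equidistant from all its vertices. This is the projection of the origin onto that hull, and it lies in $E^\perp$. The reflection group of the polytope, extended by the identity on $E^\perp$, therefore acts linearly on $\mathbb R^d$ and has the vertex set as an orbit, with the same levels. Proposition 4.4 completes the proof. ∎

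## E. Generic Embeddings and Reweighting (Proofs of Propositions 5.1 and 5.2)

**Proof of Proposition 5.1.** By absolute continuity, it suffices to treat independent uniform embeddings. Since $d\ge3$ and $n\ge4$, almost surely they do not lie on a circle, so $r\ge3$.

Suppose that $i$ and $j$ have mirror cells. The cone $C_i$ has at least $r$ facets, so some $k\ne j$ is adjacent to $i$. Lemma B.1(a) gives $\sigma_{ij}X_k\in\mathcal X_n$. For a fixed triple of distinct indices $(i,j,k)$, and given the other embeddings, this confines $X_k$ to the union of $H_{ij}$ and a finite set. That event has probability zero. Hence, almost surely, no pair has mirror cells.

By Proposition 3.2(a), the function $P(i\mid\cdot)-P(j\mid\cdot)$ is then nonzero on a dense subset of $\mathcal S^{d-1}\cap H_{ij}$. Near a point of this subset, it has a constant sign, whereas $\langle\cdot,X_i-X_j\rangle$ takes both signs. The order is therefore strictly inverted on one side of $H_{ij}$ near that point. ∎

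**Proof of Proposition 5.2.** Let $i$ and $j$ be adjacent. The continuity argument of Appendix B.2, applied to $Q$, gives $\omega_iP(i\mid V)=\omega_jP(j\mid V)$ for every unit vector $V\in C_i\cap C_j$. Proposition 3.2(a), with $\lambda=\omega_j/\omega_i$, gives $\omega_i=\omega_j$. The adjacency graph is connected, so all the weights are equal. ∎
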